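# Capacity Region of Open-Loop Overlaid Network MIMO Systems with Partial Cooperation under Weak Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network MIMO downlink in which each of $K\ge2$ base stations (BSs) serves one private mobile station (MS), while all BSs jointly send a message that every common MS must decode. The links have i.i.d. Rayleigh block fading known only to the receivers. Each private MS hears only its own BS, and every MS has $N$ antennas. We show that overlaying Gaussian codebooks, with the common message binned separately at each BS, achieves the entire capacity region when the common links are weaker than the private links by an explicit margin. The margin does not depend on the coherence time, nor on the SNR unless some BS has exactly $N$ antennas. For $N=1$, one common MS and $M_k\ge2$ antennas at BS $k$, we find the exact threshold. The scheme is optimal at every power budget if and only if
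$$\max_l\Big\{\varepsilon_l+\sum_{k\ne l}\frac{M_k}{M_k-1}\,\varepsilon_k\Big\}\le1,$$
where $\varepsilon_k$ is the ratio of the common to the private path gain of BS $k$. The converse rests on an entropy power inequality for sums of independently faded signals. Under the same conditions, the Nash equilibrium of the power splitting game with exact ergodic rates is max-min optimal over all codes.

## I. Introduction

Cooperation among BSs can turn inter-cell interference into useful signal, but most cooperative schemes need channel state information (CSI) at the transmitters. For high mobility users, Yu, Zhang and Lau [1] proposed an open-loop alternative. Each BS overlays a private stream for a nearby MS on a common stream for the cell-edge MSs, and a game determines the power split. Their simulations place the Nash equilibrium (NE) close to the best power split for that scheme. This leaves open whether a different code could do better.

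Exact answers of this kind are scarce under fading. Without fading, the entropy power inequality (EPI) shows that Gaussian superposition is optimal for the scalar broadcast channel [2]. When only the receivers know the fading, there are a constant-gap result for the scalar channel [3], an outer bound for isotropic fading [4], bounds for the one-sided interference channel [5], and degrees-of-freedom regions for MIMO networks [6]. For the many-to-one interference channel, treating interference as noise achieves the sum capacity when the cross-to-direct gain ratios sum to at most one [7], [8]. Two difficulties separate these results from the capacity region of the network in [1].

- **Fading of the private links.** The EPI compares signals at a fixed noise level, whereas an ergodic rate averages over all levels. Gaussian codebooks are known to be suboptimal for some fading laws, even with a single transmitter [9].
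- **Aggregation of interference.** A common MS sees the sum of $K$ private signals, and structured codes can make such a sum less harmful than Gaussian codes do [10]. This sum also has more diversity than any one private link, so the two kinds of MS have differently shaped fading laws.

In this paper, we determine the capacity region of the Rayleigh fading network of [1] under an explicit weak interference condition, for any numbers of cells and antennas and any coherence time. As in [1], each private MS hears only its own BS, and each common MS decodes the whole common message. The condition covers the numerical example of [1]. For single-antenna MSs, multi-antenna BSs and one common MS, we obtain a necessary and sufficient condition for the scheme to be optimal at all powers. It is strictly stronger than the condition of [7], [8]. To our knowledge, no exact capacity region was previously known for this network.

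The proof builds on several known ideas. Lemma 2 below is a matrix form of the MMSE single crossing property [11], [12], proved with the martingale behind Lehec's proof of the EPI [13]. Its application to a linear map of independent signals is in the spirit of [14]. Appendix C uses the degraded coupling of [8]. The new step is to compare the resulting bounds after averaging over the fading.

### A. Notations

Logarithms are natural. The symbol $\|\cdot\|$ is the Frobenius norm, $\preceq$ is the positive semidefinite order, and inequalities between vectors are componentwise. A $\mathrm{Gamma}(d)$ variable has density proportional to $x^{d-1}e^{-x}$.

## II. System Model

There are $K\ge2$ BSs, $K$ private MSs and $J\ge1$ common MSs. BS $k$ has $M_k$ antennas, and every MS has $N$ antennas. In a fading block of $T$ channel uses, BS $k$ sends $\mathbf X_k\in\mathbb C^{M_k\times T}$. Private MS $k$ and common MS $j$ receive
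$$\mathbf Y_k=\sqrt{a_k}\,\mathbf H_k\mathbf X_k+\mathbf Z_k,\qquad \mathbf Y^c_j=\sum_{k=1}^K\sqrt{b_{jk}}\,\mathbf G_{jk}\mathbf X_k+\mathbf Z^c_j. \tag{1}$$
The path gains $a_k,b_{jk}$ are positive, and we write $\varepsilon_{jk}=b_{jk}/a_k$.

We make the following assumptions.

1. All fading and noise entries are i.i.d. $\mathcal{CN}(0,1)$ and are independent from block to block.
2. Each MS knows its own fading matrices. The BSs know only the statistics.
3. The messages $W_0,W_1,\dots,W_K$ are independent and uniform, and BS $k$ knows only $(W_0,W_k)$. This is *partial cooperation*.
4. Private MS $k$ decodes $W_k$, and every common MS decodes $W_0$.
5. Codewords span $n$ blocks, and the average power of BS $k$ is at most $M_kP_k$ per channel use, with $P_k>0$.

The capacity region $\mathcal C(\mathbf P)$ is the closure of the set of rates $(R_0,\dots,R_K)$, in nats per channel use, that are achievable with vanishing error probability as $n\to\infty$.

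*Remark 1:* The message $W_0$ may contain separate streams for the common MSs. If these MSs have identical path gains, then each can decode whatever the others can, so Assumption 4 costs nothing.

## III. Problem Formulation

### A. Overlaying Scheme with a Binned Common Message

Let $p_k\in[0,P_k]$ be the private power per antenna of BS $k$. Define
$$C_k(p_k)=\mathbb E\ln\det\big(\mathbf I+a_kp_k\mathbf H_k\mathbf H_k^H\big),\qquad C^c_j(\mathbf p)=\mathbb E\ln\det\Big(\mathbf I+\sum_kb_{jk}p_k\mathbf G_{jk}\mathbf G_{jk}^H\Big).$$

**Definition 1 (Overlaying Region).** $\mathcal R(\mathbf P)$ is the set of nonnegative rates such that, for some $\mathbf 0\le\mathbf p\le\mathbf P$,
$$R_k\le C_k(p_k)\quad(1\le k\le K),\qquad R_0\le C_0(\mathbf p):=\min_j\big[C^c_j(\mathbf P)-C^c_j(\mathbf p)\big]. \tag{2}$$

BS $k$ maps $W_0$ to a bin index of its own. It sends a Gaussian codeword for this index, overlaid with a Gaussian codeword for $W_k$. Private MS $k$ decodes and cancels the bin index only. Each common MS recovers $W_0$ from the sum of all $K$ signals.

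**Lemma 1 (Achievable Throughput).** If all $\varepsilon_{jk}\le1$, then $\mathcal R(\mathbf P)\subseteq\mathcal C(\mathbf P)$.

*Proof:* See Appendix A.

*Remark 2:* In [1], all BSs send the same common codeword and every private MS must decode all of $W_0$, which adds $K$ constraints on $R_0$. Binning removes these constraints.

### B. The Optimality Problem

Fix one common MS and drop the index $j$. For $\mathbf p>\mathbf 0$, let
$$\mu_k(\mathbf p)=\frac{\partial C^c(\mathbf p)/\partial p_k}{C_k'(p_k)}.$$
This is the common rate lost per unit of private rate gained in cell $k$. To prove optimality, we must show that no private codebooks offer a better trade.

**Definition 2 (Fading EPI).** The fading EPI *holds at* $\mathbf p$ if, for every $T$ and all independent $\mathbf X_1,\dots,\mathbf X_K$ with finite second moments,
$$\frac1TI(\mathbf X_1,\dots,\mathbf X_K;\mathbf Y^c\mid\mathbf G)-C^c(\mathbf p)\ \ge\ \sum_k\mu_k(\mathbf p)\Big[\frac1TI(\mathbf X_k;\mathbf Y_k\mid\mathbf H_k)-C_k(p_k)\Big]. \tag{3}$$

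If $\mathbf p$ makes every bracket zero, (3) says that white Gaussian inputs cause the least interference among all independent inputs with the same private rates.

## IV. Capacity Region and Long-term Power Allocation

Let $\lambda_k$ be the smallest nonzero eigenvalue of $\mathbf H_k\mathbf H_k^H$, and set
$$c_k=\begin{cases}M_kN\,\mathbb E[1/\lambda_k], & M_k\ne N,\\[2pt] \tfrac32(N^2+1)\big(N+2+\ln(1+a_kP_k)\big), & M_k=N.\end{cases} \tag{4}$$
We always have $c_k\ge1$, since $\lambda_k\le\|\mathbf H_k\|^2$. For $M_k\ne N$, fact (F2) in Appendix B gives $c_k\le M_kN\min(M_k,N)/|M_k-N|$.

### A. Entropy Power Inequality under Fading

**Theorem 1 (Fading EPI).**

1. If $\sum_kc_k\varepsilon_k\le1$, the fading EPI holds at every $\mathbf p$ with $\mathbf 0<\mathbf p\le\mathbf P$.
2. If $N=1$, the fading EPI holds at $\mathbf p>\mathbf 0$ if and only if $\sum_k\mu_k(\mathbf p)\le1$.

*Proof:* See Appendix B.

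### B. Capacity Region

**Theorem 2 (Capacity Region).** Let $\Lambda=\max_j\sum_kc_k\varepsilon_{jk}$. If $\Lambda\le1$, then for every $T$,
$$\mathcal C(\mathbf P)=\mathcal R(\mathbf P).$$
If $\Lambda>1$, every point of $\mathcal C(\mathbf P)$ lies in $\mathcal R(\mathbf P)$ once $R_0$ is replaced by $(R_0-N\ln\Lambda)^+$.

*Proof:* See Appendix C.

Some condition on the path gains is unavoidable. When $M_k>N$ for all $k$, define
$$\Lambda^\star=\max_{j,l}\Big\{\varepsilon_{jl}+\sum_{k\ne l}\frac{M_k}{M_k-N}\,\varepsilon_{jk}\Big\}. \tag{5}$$

**Theorem 3 (Threshold).**

1. If $N=1$, all $M_k\ge2$ and $\Lambda^\star\le1$, then $\mathcal C(\mathbf P)=\mathcal R(\mathbf P)$ for all $\mathbf P$ and $T$.
2. If $J=1$, all $M_k>N$ and $\Lambda^\star>1$, then $\mathcal C(\mathbf P)\ne\mathcal R(\mathbf P)$ once all $P_k$ are large enough.
3. If $J=1$, all $M_k\ge N$ and some $M_l=N$, the conclusion of part 2 holds for all positive path gains.

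*Proof:* See Appendix D.

*Remark 3:* Parts 1 and 2 give the exact threshold for $N=J=1$. For general $N$ with all $M_k>N$, we have $\Lambda\le\frac{K}{K-1}N^2\Lambda^\star$. Thus for $J=1$, the sufficient and necessary conditions differ by a factor of at most $2N^2$. Part 3 shows that the dependence on $P_k$ in (4) cannot be removed.

### C. Partial Cooperative Game

Consider the game of [1] with its approximate rates replaced by the exact rates (2). Given positive weights $w_0,\dots,w_K$, BS $k$ chooses $p_k\in[0,P_k]$ to maximize $\min\{w_kC_k(p_k),\,w_0C_0(\mathbf p)\}$.

**Corollary 1 (Optimality of the NE).** The game has a unique pure NE. If $\Lambda\le1$, or under the hypotheses of Theorem 3(1), its rates maximize $\min_{0\le k\le K}w_kR_k$ over the capacity region.

*Proof:* See Appendix E.

## V. Numerical Examples

The simulations of [1] use $M_k=4$ and $N=2$. In this case $\lambda_k$ has density $x^2(12+6x+x^2)e^{-2x}/6$, so $\mathbb E[1/\lambda_k]=13/16$ and $c_k=6.5$. The three-cell path gains in [1, Fig. 3] give $\sum_k\varepsilon_{jk}\approx0.042$ and $0.044$ for the two common MSs. Hence $\Lambda<0.29$, and (2) is the capacity region of model (1) with these gains at every power and coherence time.

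The table shows the ratio $a_k/b_k$ required for optimality at all powers, for three identical cells and one common MS. For comparison, the condition $\sum_k\varepsilon_k\le1$ corresponds to 4.8 dB.

| $(M_k,N)$ | Necessary | Sufficient |
|---|---|---|
| $(2,1)$ | 7.0 dB | 7.0 dB |
| $(4,1)$ | 5.6 dB | 5.6 dB |
| $(4,2)$ | 7.0 dB | 12.9 dB |

## VI. Conclusion

Under an explicit weak interference condition, Gaussian overlaying with a binned common message achieves the capacity region of the Rayleigh fading network (1), and the NE of the power splitting game is max-min optimal. We have not determined the exact threshold for $N\ge2$. The converse does not cover BSs that share their private messages, or common MSs with different path gains that decode only their own streams.

## Appendix A: Proof of Lemma 1

We use standard random coding and joint typicality decoding [15]. Fix $\mathbf p$, together with rates $R_k<C_k(p_k)$ and $R_0<C_0(\mathbf p)$. Choose $r_k$ slightly below $C_k(P_k)-C_k(p_k)$, or $r_k=0$ if $p_k=P_k$.

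For each $k$ and each common message $w$, draw a bin index $f_k(w)$ independently and uniformly from $e^{nTr_k}$ values. Draw bin codewords with i.i.d. $\mathcal{CN}(0,P_k-p_k)$ entries and private codewords with i.i.d. $\mathcal{CN}(0,p_k)$ entries. BS $k$ sends the sum of the codewords for $f_k(W_0)$ and $W_k$. Private MS $k$ decodes these two successively, which the rates permit.

Let $\mathbf U_k$ denote one block of the bin codeword. Common MS $j$ looks for the $w$ whose $K$ bin codewords are jointly typical with its observation. A wrong $w$ shares its bins with $W_0$ on exactly the set $S\subseteq\{1,\dots,K\}$ with probability at most $e^{-nT\sum_{k\in S}r_k}$. It is then typical with probability at most $e^{-n(I(\mathbf U_{S^c};\mathbf Y_j^c\mid\mathbf U_S,\mathbf G_j)-o(1))}$. Decoding therefore succeeds if
$$R_0<\sum_{k\in S}r_k+\frac1TI(\mathbf U_{S^c};\mathbf Y^c_j\mid\mathbf U_S,\mathbf G_j)\quad\text{for all }S. \tag{6}$$
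By independence and $b_{jk}\le a_k$,
$$I(\mathbf U_S;\mathbf Y_j^c\mid\mathbf G_j)\le\sum_{k\in S}I\big(\mathbf U_k;\mathbf Y_j^c\mid\mathbf G_j,(\mathbf X_l)_{l\ne k}\big)\le T\sum_{k\in S}\big[C_k(P_k)-C_k(p_k)\big].$$
Also $I(\mathbf U_1,\dots,\mathbf U_K;\mathbf Y_j^c\mid\mathbf G_j)=T[C_j^c(\mathbf P)-C_j^c(\mathbf p)]$. By the chain rule, (6) holds when each $r_k$ is close enough to its bound. ∎

## Appendix B: Proof of Theorem 1

We use the following facts about an $N\times M$ matrix $\mathbf H$ with i.i.d. $\mathcal{CN}(0,1)$ entries.

- **(F1)** The law of $\mathbf H$ is unitarily invariant. The variable $\|\mathbf H\|^2\sim\mathrm{Gamma}(MN)$ is independent of $\mathbf H/\|\mathbf H\|$.
- **(F2)** The reciprocals of the nonzero eigenvalues of $\mathbf H\mathbf H^H$ have expected sum $\min(M,N)/|M-N|$, which is infinite for $M=N$ [16].
- **(F3)** The ordered nonzero eigenvalues have density proportional to $\prod_{i<j}((x_j-x_i)^+)^2\prod_ix_i^{|M-N|}e^{-x_i}$. This density is multivariate totally positive of order two. Hence any two coordinatewise nondecreasing functions of these eigenvalues are nonnegatively correlated [17].
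- **(F4)** If $M=N$, the smallest eigenvalue is exponential with rate $N$ [18]. A uniformly chosen eigenvalue has density $N^{-1}\sum_{i<N}L_i(x)^2e^{-x}$ [16]. This is at most one, since the Laguerre polynomials satisfy $|L_i(x)|\le e^{x/2}$ for $x\ge0$ [19].

### A. A Monotone Gradient

Let $\mathbf V$ be a zero-mean $M\times T$ random matrix with finite $\mathbf K=\mathbb E\mathbf V\mathbf V^H$. For $\mathbf Q\succeq\mathbf 0$, put $\mathbf A=\mathbf Q(\mathbf I+\mathbf Q)^{-1}$ and
$$D(\mathbf A)=T\ln\det(\mathbf I+\mathbf Q)+\operatorname{tr}[\mathbf A(\mathbf K-T\mathbf I)]-I(\mathbf V;\mathbf Q^{1/2}\mathbf V+\mathbf Z). \tag{7}$$
The correspondence between $\mathbf Q$ and $\mathbf A$ preserves $\preceq$ in both directions, and $D(\mathbf 0)=0$.

**Lemma 2 (Monotonicity).** There are matrices $\boldsymbol\Phi(\mathbf A)\succeq\mathbf 0$ with the following properties.

1. $dD=\operatorname{tr}(\boldsymbol\Phi\,d\mathbf A)$ along any segment with commuting endpoints.
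2. If $\mathbf A\preceq\mathbf A'$, then $\boldsymbol\Phi(\mathbf A)\preceq\boldsymbol\Phi(\mathbf A')$.
3. If $\mathbf V$ is a stack of independent $\mathbf V_k$, then $\boldsymbol\Phi(\operatorname{diag}(\mathbf A_k))=\operatorname{diag}(\boldsymbol\Phi_k(\mathbf A_k))$, where $\boldsymbol\Phi_k$ belongs to $\mathbf V_k$.

*Proof:* The matrix $\mathbf S=\mathbf Q\mathbf V+\mathbf Q^{1/2}\mathbf Z$ is a sufficient statistic for $\mathbf V$. Define
$$\boldsymbol\Xi=(\mathbf I+\mathbf Q)\mathbf V-\mathbf S=\mathbf V-\mathbf Q^{1/2}\mathbf Z,\qquad \hat{\boldsymbol\Xi}=\mathbb E[\boldsymbol\Xi\mid\mathbf S],\qquad\boldsymbol\Phi=\mathbb E\hat{\boldsymbol\Xi}\hat{\boldsymbol\Xi}^H.$$
Let $\mathbf E$ be the error matrix $\mathbb E(\mathbf V-\mathbb E[\mathbf V|\mathbf S])(\mathbf V-\mathbb E[\mathbf V|\mathbf S])^H$. By orthogonality,
$$\boldsymbol\Phi=\mathbf K+T\mathbf Q-(\mathbf I+\mathbf Q)\mathbf E(\mathbf I+\mathbf Q).$$
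For any input with finite second moments, the differential of the mutual information in (7) is $\operatorname{tr}(\mathbf E\,d\mathbf Q)$ [20]. Since $d\mathbf Q=(\mathbf I+\mathbf Q)\,d\mathbf A\,(\mathbf I+\mathbf Q)$, differentiating (7) gives property 1.

For property 2, write $\mathbf Q'=\mathbf Q+\boldsymbol\Delta$ and add an independent observation $\tilde{\mathbf S}=\boldsymbol\Delta\mathbf V+\boldsymbol\Delta^{1/2}\tilde{\mathbf Z}$. The sum $\mathbf S+\tilde{\mathbf S}$ is the statistic for $\mathbf Q'$, and it is sufficient for $\mathbf V$ given the pair. Therefore
$$\hat{\boldsymbol\Xi}'=\mathbb E[\boldsymbol\Xi-\boldsymbol\Delta^{1/2}\tilde{\mathbf Z}\mid\mathbf S,\tilde{\mathbf S}],\qquad\text{so}\qquad\mathbb E[\hat{\boldsymbol\Xi}'\mid\mathbf S]=\hat{\boldsymbol\Xi}.$$
The conditional Jensen inequality gives the claim.

Property 3 holds because the blocks of $\hat{\boldsymbol\Xi}$ are then independent with zero mean. ∎

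### B. Reduction to One Comparison per Cell

We may assume that the inputs have zero mean. Let $D_k,\boldsymbol\Phi_k$ belong to $\mathbf V_k=\mathbf X_k/\sqrt{p_k}$, and let $D_0,\boldsymbol\Phi_0$ belong to the stack of all $\mathbf V_k$. Put
$$s_k=a_kp_k,\qquad\tau_k=\|\mathbf G_k\|^2,\qquad\mathbf F_k=\sqrt{\varepsilon_ks_k}\,\mathbf G_k,\qquad\mathbf F=[\mathbf F_1\cdots\mathbf F_K],\qquad\boldsymbol\Sigma=\mathbf I+\mathbf F\mathbf F^H.$$
The private link has $\mathbf Q=s_k\mathbf H_k^H\mathbf H_k$, and we call the corresponding matrix $\mathbf A_k$. The common link has $\mathbf A_0=\mathbf F^H\boldsymbol\Sigma^{-1}\mathbf F$, with diagonal blocks $\boldsymbol\Theta_k=\mathbf F_k^H\boldsymbol\Sigma^{-1}\mathbf F_k$. Let
$$\alpha_k=\mathbb E\operatorname{tr}\mathbf A_k=p_kC_k'(p_k),\qquad\theta_k=\mathbb E\operatorname{tr}\boldsymbol\Theta_k=p_k\,\partial C^c/\partial p_k,$$
so that $\mu_k=\theta_k/\alpha_k$.

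By (F1), $\mathbb E\mathbf A_k$ and $\mathbb E\boldsymbol\Theta_k$ are multiples of the identity. With $e_k=\mathbb E\|\mathbf V_k\|^2/M_k-T$, averaging (7) gives
$$I(\mathbf X_k;\mathbf Y_k|\mathbf H_k)=TC_k+\alpha_ke_k-\mathbb ED_k(\mathbf A_k),\qquad I(\mathbf X;\mathbf Y^c|\mathbf G)=TC^c+\sum_k\theta_ke_k-\mathbb ED_0(\mathbf A_0).$$
The $e_k$ cancel in (3), which becomes
$$\mathbb ED_0(\mathbf A_0)\le\sum_k\frac{\theta_k}{\alpha_k}\,\mathbb ED_k(\mathbf A_k). \tag{8}$$

Let $\mathbf U$ be a Haar unitary, and define $\bar D_k(\mathbf A)=\mathbb E_{\mathbf U}D_k(\mathbf U^H\mathbf A\mathbf U)$. Its gradient $\bar{\boldsymbol\Phi}_k(\mathbf A)=\mathbb E_{\mathbf U}[\mathbf U\boldsymbol\Phi_k(\mathbf U^H\mathbf A\mathbf U)\mathbf U^H]$ is monotone and unitarily equivariant. Hence, for any orthogonal projection $\boldsymbol\Pi$ of rank $\min(M_k,N)$, the matrix $\bar{\boldsymbol\Phi}_k(t\boldsymbol\Pi)$ acts on the range of $\boldsymbol\Pi$ as a scalar $\varphi_k(t)$. This scalar is nonnegative, nondecreasing in $t\in[0,1)$, and independent of $\boldsymbol\Pi$. For $z>0$, set
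$$\psi_k(z)=\int_0^1\varphi_k\Big(\frac t{1+z}\Big)dt=(1+z)\int_0^{1/(1+z)}\varphi_k(t)\,dt.$$
The function $\psi_k$ is nonincreasing. It is also convex, being the perspective of a convex function.

If $\boldsymbol\Pi$ projects onto the range of $\mathbf A_k$, then $\mathbf A_k\succeq\boldsymbol\Pi/(1+z_k)$ with $z_k=1/(s_k\lambda_k)$. Integrating along $t\mathbf A_k$ gives
$$\mathbb ED_k(\mathbf A_k)=\mathbb E\int_0^1\operatorname{tr}[\mathbf A_k\bar{\boldsymbol\Phi}_k(t\mathbf A_k)]\,dt\ \ge\ \mathbb E[\operatorname{tr}\mathbf A_k\,\psi_k(z_k)]. \tag{9}$$

**Lemma 3 (Noise Splitting).** The fading EPI holds at $\mathbf p$ if there are $\delta_k>0$ with $\sum_k\delta_k\le1$ such that, for every $k$ and every input,
$$\frac1{\theta_k}\mathbb E\Big[\operatorname{tr}\boldsymbol\Theta_k\;\psi_k\Big(\frac{\delta_k}{\varepsilon_ks_k\tau_k}\Big)\Big]\le\frac1{\alpha_k}\mathbb ED_k(\mathbf A_k). \tag{10}$$

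*Proof:* Let $\boldsymbol\Pi_k$ project onto the range of $\mathbf F_k^H$. By the Cauchy–Schwarz inequality,
$$\mathbf F^H\mathbf F\preceq\operatorname{diag}(\mathbf F_k^H\mathbf F_k/\delta_k)\preceq\operatorname{diag}(\varepsilon_ks_k\tau_k\boldsymbol\Pi_k/\delta_k).$$
Thus $\mathbf A_0\preceq\operatorname{diag}(\rho_k\boldsymbol\Pi_k)$, where $\rho_k=(1+\delta_k/(\varepsilon_ks_k\tau_k))^{-1}$. Lemma 2 gives
$$D_0(\mathbf A_0)=\int_0^1\operatorname{tr}[\mathbf A_0\boldsymbol\Phi_0(t\mathbf A_0)]\,dt\le\sum_k\int_0^1\operatorname{tr}[\boldsymbol\Theta_k\boldsymbol\Phi_k(t\rho_k\boldsymbol\Pi_k)]\,dt.$$
Replacing $\mathbf G_k$ by $\mathbf G_k\mathbf U$ preserves its law, fixes $\boldsymbol\Sigma$ and $\tau_k$, and conjugates $\boldsymbol\Theta_k$ and $\boldsymbol\Pi_k$. In expectation, we may therefore replace $\boldsymbol\Phi_k$ by $\bar{\boldsymbol\Phi}_k$. Since $\boldsymbol\Theta_k$ is supported on the range of $\boldsymbol\Pi_k$, the $k$-th term has mean $\theta_k$ times the left side of (10). This proves (8). ∎

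### C. Proof of Part 1

Take $\delta_k=c_k\varepsilon_k$ and drop the index $k$. Let $d=MN$, $\Gamma\sim\mathrm{Gamma}(d+1)$ and $z_0=c/(s\Gamma)$.

Condition on $\mathbf G/\|\mathbf G\|$ and on the fading of the other cells. Then $\operatorname{tr}\boldsymbol\Theta=\tau h(\tau)$ with $h$ nonincreasing, while $g(\tau)=\psi(c/(s\tau))$ is nondecreasing. By Chebyshev's association inequality,
$$\mathbb E[\tau h(\tau)g(\tau)]=d\,\mathbb E[h(\Gamma)g(\Gamma)]\le d\,\mathbb Eh(\Gamma)\,\mathbb Eg(\Gamma)=\mathbb E[\tau h(\tau)]\,\mathbb Eg(\Gamma).$$
So the left side of (10) is at most $\mathbb E\psi(z_0)$. It remains to show that
$$\mathbb ED(\mathbf A)\ge\alpha\,\mathbb E\psi(z_0). \tag{11}$$

*Case $M\ne N$.* By (9) and (F3), $\mathbb ED(\mathbf A)\ge\alpha\,\mathbb E\psi(1/(s\lambda))$. Realize $\Gamma=\|\mathbf H\|^2+|\xi|^2$ with an independent $\xi\sim\mathcal{CN}(0,1)$. The ratio $\Gamma/\lambda$ is a scale-invariant function of $(\mathbf H,\xi)$, so it is independent of $\Gamma$. Its mean is $\mathbb E[1/\lambda]/\mathbb E[1/\Gamma]=d\,\mathbb E[1/\lambda]=c$. Hence $\mathbb E[1/(s\lambda)\mid\Gamma]=z_0$, and Jensen's inequality gives (11).

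*Case $M=N$.* Let $z=1/(s\lambda)$ and $\rho=1/(1+z)$. Integrating from $\mathbf 0$ to $\rho\mathbf I$, and then to $\mathbf A$, gives
$$\bar D(\mathbf A)\ge N\int_0^\rho\varphi(t)\,dt+(\operatorname{tr}\mathbf A-N\rho)\varphi(\rho).$$
The mean of the right side is the integral of $\varphi$ against a positive measure of mass $\alpha$. The same is true of $\alpha\,\mathbb E\psi(z_0)$. For $t=1/(1+\zeta)$ with $\zeta>0$, these two measures give $[0,t]$ the masses $\alpha t(1+L(\zeta))$ and $\alpha t(1+\mathbb E\min(\zeta,z_0))$, respectively, where
$$\alpha L(\zeta)=\mathbb E[\operatorname{tr}(\mathbf I-\mathbf A)\,1_{z<\zeta}]+\zeta\,\mathbb E[\operatorname{tr}\mathbf A\;1_{z\ge\zeta}].$$
Since $\varphi$ is nondecreasing, it suffices to show $L(\zeta)\le\mathbb E\min(\zeta,z_0)$. Put $\zeta_0=c/(s(d+1))$.

First let $\zeta\le\zeta_0$. From $\operatorname{tr}(\mathbf I-\mathbf A)\le z\operatorname{tr}\mathbf A$ and (F3), we get $L(\zeta)\le\mathbb E\min(\zeta,z)$. The median of $\Gamma$ is below its mean [21], and its survival function is log-concave. For $x\ge d+1$, it follows that
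$$\Pr(\Gamma\ge x)\le2^{-x/(d+1)}\le e^{-Nx/c}.$$
By (F4), this says $\Pr(z_0\le y)\le\Pr(z\le y)$ for $y\le\zeta_0$. Hence $\mathbb E\min(\zeta,z)\le\mathbb E\min(\zeta,z_0)$.

Now let $\zeta>\zeta_0$, and put $\ell=\ln(1+s)$. By (F3) and (F4),
$$\zeta\,\mathbb E[\operatorname{tr}\mathbf A\,1_{z\ge\zeta}]\le\alpha\zeta\Pr(z\ge\zeta)\le\frac{\alpha N}s,\qquad\frac1N\mathbb E\operatorname{tr}(\mathbf I-\mathbf A)\le\int_0^1\frac{dx}{1+sx}=\frac\ell s.$$
Therefore $sL(\zeta)\le N+\ell/(1-\ell/s)\le N+2+\ell$, where the last step uses $s\ge\ell+\ell^2/2$. On the other hand, $\mathbb E\max(d+1,\Gamma)\le(d+1)+\frac12\sqrt{d+1}\le\frac32(d+1)$. By Jensen's inequality, (4) and $s\le aP$,
$$s\,\mathbb E\min(\zeta,z_0)\ge\mathbb E\frac c{\max(d+1,\Gamma)}\ge\frac{2c}{3(d+1)}\ge N+2+\ell.$$
This proves (11). ∎

### D. Proof of Part 2

Two preliminary observations hold for every $N$.

*Necessity.* Suppose all $M_k\ge N$. Take white Gaussian inputs with powers $\mathbf p'$ such that $C_k(p_k')=C_k(p_k)+t$ for every $k$. Since $C_k(x)\ge N\ln x-O(1)$, we have $p'_k=O(e^{t/N})$ and so $C^c(\mathbf p')\le t+O(1)$. The right side of (3) equals $t\sum_k\mu_k$. Thus, if $\sum_k\mu_k(\mathbf p)>1$, these inputs violate (3) for large $t$.

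*An equivalent condition.* Let $\beta_k=N-\alpha_k=\mathbb E\operatorname{tr}(\mathbf I+s_k\mathbf H_k\mathbf H_k^H)^{-1}$ and $\beta_0=N-\sum_k\theta_k=\mathbb E\operatorname{tr}\boldsymbol\Sigma^{-1}$. Define
$$\delta_k=\frac{\mu_k\beta_k}{\beta_0}=\varepsilon_k\cdot\frac{\mathbb E\operatorname{tr}(\mathbf G_k^H\boldsymbol\Sigma^{-1}\mathbf G_k)}{\mathbb E\operatorname{tr}\boldsymbol\Sigma^{-1}}\cdot\frac{s_k\beta_k}{\alpha_k}. \tag{12}$$
Summing $N\mu_k=\theta_k+\mu_k\beta_k$ over $k$ gives
$$N\Big(\sum_k\mu_k-1\Big)=\beta_0\Big(\sum_k\delta_k-1\Big). \tag{13}$$

*Sufficiency.* Let $N=1$ and $\sum_k\mu_k\le1$. By (13), the $\delta_k$ of (12) sum to at most one. We verify (10) for this choice, dropping the index $k$.

Now $\boldsymbol\Sigma$ is a scalar $\Sigma=\kappa+\varepsilon s\tau$, where $\kappa\ge1$ is independent of $\tau\sim\mathrm{Gamma}(M)$. Also $\lambda\sim\mathrm{Gamma}(M)$. Let $f_c$ be the density of $\varepsilon\tau/\delta$ under the weight $\tau/\Sigma$, and let $f_p$ be the density of $\lambda$ under the weight $\lambda/(1+s\lambda)$:
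$$f_c(x)\propto x^Me^{-\delta x/\varepsilon}\,\mathbb E\frac1{\kappa+\delta sx},\qquad f_p(x)\propto\frac{x^Me^{-x}}{1+sx}.$$
By (9), it suffices to prove
$$\int_0^\infty\psi\Big(\frac1{sx}\Big)\big(f_p(x)-f_c(x)\big)\,dx\ge0. \tag{14}$$
For $N=1$, (12) reads
$$\delta=\varepsilon\,\frac{u}{u'},\qquad u=\frac{\mathbb E[\tau/\Sigma]}{\mathbb E[1/\Sigma]},\qquad u'=\frac{\mathbb E[\lambda/(1+s\lambda)]}{\mathbb E[1/(1+s\lambda)]}. \tag{15}$$
The mean of $1/x$ is $\delta/(\varepsilon u)$ under $f_c$ and $1/u'$ under $f_p$, and these are equal by (15). So $f_p-f_c$ integrates to zero against every affine function of $1/x$.

Since $\kappa\ge1\ge\delta$, the function $(1+sx)/(\kappa+\delta sx)$ is concave in $x$, and so is its mean over $\kappa$. Hence $f_c/f_p$ is log-concave, and the set $\{f_c>f_p\}$ is an interval.

We finish with the cut argument of [22]. If $f_p-f_c$ changes sign at most once, some nonzero affine function of $1/x$ matches its sign everywhere, which forces $f_c=f_p$. Otherwise the interval is $(x_1,x_2)$ with $0<x_1<x_2<\infty$. Subtract from $\psi(1/(sx))$ the affine function of $1/x$ that agrees with it at $x_1$ and $x_2$. By convexity, the difference is nonpositive on the interval and nonnegative outside it, as is $f_p-f_c$. This proves (14). ∎

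## Appendix C: Proof of Theorem 2

**Lemma 4 (Converse).** Fix a common MS with $\sum_k\varepsilon_k\le1$ for which the fading EPI holds at all $\mathbf 0<\mathbf p\le\mathbf P$. Consider a sequence of codes that achieves $(R_0,\dots,R_K)$, and define $p_k\in[0,P_k]$ by $C_k(p_k)=R_k$. Then
$$\liminf_{n\to\infty}\frac1{nT}I(\mathbf X^n;\mathbf Y^{c,n}\mid W_0,\mathbf G^n)\ge C^c(\mathbf p).$$

*Proof:* Such $p_k$ exist because $R_k\le C_k(P_k)$ by the point-to-point converse [23]. Only the marginal channel of the common MS matters. We may therefore take
$$\mathbf G_k=\mathbf H_k,\qquad\mathbf Y^c=\sum_k\sqrt{\varepsilon_k}\,\mathbf Y_k+\Big(1-\sum_k\varepsilon_k\Big)^{1/2}\mathbf Z'$$
with independent noise $\mathbf Z'$.

Let $O_k(i)$ and $O^c(i)$ be the observations in block $i$, including the fading. Let $U_i$ consist of $W_0$ and all $O_k(i')$ with $i'<i$. The Markov chain $(W_0,O^{c,i-1})-U_i-\mathbf X(i)-O^c(i)$ gives
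$$I(\mathbf X^n;O^{c,n}\mid W_0)\ge\sum_iI(\mathbf X(i);O^c(i)\mid U_i).$$
Given $W_0$, the pairs $(\mathbf X_k^n,O_k^n)$ are independent across $k$. Hence the inputs $\mathbf X_k(i)$ are independent given $U_i$. By the chain rule and Fano's inequality,
$$\sum_iI(\mathbf X_k(i);O_k(i)\mid U_i)=I(\mathbf X_k^n;O_k^n\mid W_0)\ge nTR_k-o(n).$$
Apply (3) conditionally on $U_i$, and average over $U_i$ and $i$. The averaged brackets are at least $-o(1)$, which proves the lemma when $\mathbf p>\mathbf 0$. If some $R_k=0$, apply (3) at a positive $p_k$ and let $p_k\downarrow0$. The $\mu_k$ remain bounded in this limit. ∎

For each common MS $j$, Fano's inequality gives
$$nTR_0-o(n)\le I(\mathbf X^n;\mathbf Y_j^{c,n}\mid\mathbf G_j^n)-I(\mathbf X^n;\mathbf Y_j^{c,n}\mid W_0,\mathbf G_j^n). \tag{16}$$
The first term is at most $nTC_j^c(\mathbf P)$. Indeed, Gaussian inputs maximize it, and the ergodic log-determinant is concave in the input covariance and invariant under a separate unitary rotation at each BS. Averaging over these rotations makes the covariance block diagonal with scalar blocks.

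Suppose $\Lambda\le1$. Since $c_k\ge1$, we have $\sum_k\varepsilon_{jk}\le1$. Theorem 1 and Lemma 4 then apply to every $j$ with the same $\mathbf p$. Thus (16) gives $R_0\le C_0(\mathbf p)$, and Lemma 1 gives the reverse inclusion.

Suppose $\Lambda>1$. Dividing all $b_{jk}$ by $\Lambda$ degrades the common links, so it can only reduce the last mutual information in (16). By Lemma 4 for the reduced gains, that term is asymptotically at least $nTC_j^c(\mathbf p/\Lambda)\ge nT[C_j^c(\mathbf p)-N\ln\Lambda]$. ∎

## Appendix D: Proof of Theorem 3

### A. Sufficiency

Let $N=1$ and $\Lambda^\star\le1$. Fix a common MS, for which necessarily $\sum_k\varepsilon_k\le1$. We show that the $\delta_k$ in (15) sum to at most one for every $\mathbf p>\mathbf 0$. Part 1 then follows from (13), Theorem 1(2), Lemma 4, (16) and Lemma 1.

Define
$$\omega=\frac{\mathbb E\Sigma^{-2}}{\mathbb E\Sigma^{-1}},\qquad\pi_k=\frac{\mathbb E[\varepsilon_ks_k\tau_k\Sigma^{-2}]}{\mathbb E\Sigma^{-1}},\qquad\omega_k=\frac{\mathbb E(1+s_k\tau_k)^{-2}}{\mathbb E(1+s_k\tau_k)^{-1}},$$
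so that $\sum_k\pi_k=1-\omega$. The identity $\mathbb E[\tau f(\tau)]=M\,\mathbb Ef(\tau)+\mathbb E[\tau f'(\tau)]$ for $\tau\sim\mathrm{Gamma}(M)$ gives
$$u_k=M_k-\pi_k,\qquad u_k'=M_k-1+\omega_k.$$

By the Cauchy–Schwarz inequality, the ratio $\mathbb E(y+\varepsilon_ks_k\tau_k)^{-2}/\mathbb E(y+\varepsilon_ks_k\tau_k)^{-1}$ is nonincreasing in $y>0$. It equals $\omega_k/\varepsilon_k$ at $y=\varepsilon_k$. Conditioning on $\kappa_k=\Sigma-\varepsilon_ks_k\tau_k\ge1\ge\varepsilon_k$ therefore yields $\omega_k\ge\varepsilon_k\omega$.

Put $\eta_k=\varepsilon_k/(M_k-1)$ and $\eta=\min_k\eta_k$. From $\delta_ku_k'=\varepsilon_ku_k$, we obtain
$$\delta_k(1+\eta\omega)\le\delta_k(1+\eta_k\omega)\le\eta_k(M_k-\pi_k)\le\eta_kM_k-\eta\pi_k.$$
By (5), $\sum_k\eta_kM_k-\eta\le\Lambda^\star\le1$. Summing over $k$ gives
$$(1+\eta\omega)\sum_k\delta_k\le\sum_k\eta_kM_k-\eta(1-\omega)\le1+\eta\omega.$$
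Hence $\sum_k\delta_k\le1$. ∎

### B. Necessity

Let $J=1$, and write $C^c(\mathbf p)=\chi(C_1(p_1),\dots,C_K(p_K))$. The gradient of $\chi$ is $(\mu_k)_k$. Suppose $\sum_k\mu_k(\mathbf p)>1$ for some $\mathbf p$. By Appendix B-D, $\chi$ then falls below one of its tangent planes, so $\mathcal R(\mathbf P)$ is nonconvex for all large $\mathbf P$. Since $\mathcal C(\mathbf P)$ is convex by time sharing, the two regions differ. By (13), it thus suffices to find $\mathbf p$ with $\sum_k\delta_k>1$.

Take $\mathbf p=t\mathbf q$ with $\mathbf q>\mathbf 0$ and $t\to\infty$. Then $\alpha_k\to N$, and by (F2) and monotone convergence, $s_k\beta_k\to N/(M_k-N)$. Moreover, $t\boldsymbol\Sigma^{-1}$ increases to $\boldsymbol\Omega=(\sum_kb_kq_k\mathbf G_k\mathbf G_k^H)^{-1}$, which has finite mean because $\sum_kM_k>N$. Therefore
$$\delta_k\to\frac{\varepsilon_k}{M_k-N}\cdot\frac{\mathbb E\operatorname{tr}(\mathbf G_k^H\boldsymbol\Omega\mathbf G_k)}{\mathbb E\operatorname{tr}\boldsymbol\Omega}.$$
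If $M_l=N$, the limit for $k=l$ is infinite, which proves part 3.

Otherwise, fix $l$ and let $q_k\downarrow0$ for all $k\ne l$. Then $\boldsymbol\Omega$ increases to $(b_lq_l\mathbf G_l\mathbf G_l^H)^{-1}$. The last ratio tends to $M_k$ for $k\ne l$ by independence, and to $M_l-N$ for $k=l$ by (F2). Choosing the maximizing $l$ in (5), we see that $\sum_k\delta_k$ comes arbitrarily close to $\Lambda^\star$. This proves part 2. ∎

## Appendix E: Proof of Corollary 1

As a function of $p_k$, the term $w_kC_k$ increases strictly from zero, while $w_0C_0$ is nonnegative and decreases strictly. The unique best response is therefore their crossing point, or $P_k$ if they do not cross.

For $v\ge0$, define $\mathbf p(v)$ by $w_kC_k(p_k(v))=\min\{v,\,w_kC_k(P_k)\}$. The pure equilibria are exactly the points $\mathbf p(v)$ with $v=w_0C_0(\mathbf p(v))$. The right side of this equation is continuous, nonincreasing and positive at $v=0$. So there is a unique root $v^*$, which can be found by bisection as in [1].

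The minimum weighted throughput at the NE is $\bar v=\min\{v^*,\min_kw_kC_k(P_k)\}$. Suppose that some $\mathbf p$ in (2) made every weighted rate exceed $\bar v$. Then $\bar v<w_kC_k(P_k)$ for all $k$, so $\bar v=v^*$ and $p_k>p_k(v^*)$ for all $k$. This gives $w_0C_0(\mathbf p)<v^*$, a contradiction. The NE is thus optimal over $\mathcal R(\mathbf P)$, which equals $\mathcal C(\mathbf P)$ under the stated hypotheses. ∎
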